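# A Generic Bang-Bang Principle for an Optimal Control Problem in Coefficients with Interior Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mean values of the solution to a diffusion equation in dimension $N\ge2$ are controlled through the diffusion coefficient, which vanishes at an interior point, lies between two obstacles and has a bounded slope. Marinoschi, Mininni and Romanelli proved that the optimal controls of a nondegenerate approximation solve the eikonal equation on smooth regions where a switching function has a sign. We treat the degenerate problem itself, with no hypothesis on the switching function. For a dense $G_\delta$ set of square integrable data, which contains an explicit class, we prove a bang-bang principle: some optimal control solves the eikonal equation almost everywhere off the obstacles, and all of them do if the minimal cost is positive. For generic data with positive minimal cost, the optimal control is unique and the gradients of the approximating controls converge strongly. For generic $C^\infty$ data with positive minimal cost, we obtain uniqueness, and the bang-bang property on an open dense subset of the domain. The proofs rest on a matrix-valued optimality condition valid for all data.

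**Keywords** Control in coefficients, Bang-bang principle, Interior degeneracy, Eikonal equation, Second order conditions, Generic uniqueness

**MSC 2010:** 49K20, 49K30, 49J20, 35K65

## 1 Introduction

When a graded material is designed to retain or release a prescribed amount of heat, its conductivity can vary only within given bounds and at a limited rate. Similar restrictions apply to the diffusivity of a soil or of a habitat, and the medium may block diffusion at some point. One would like to know whether an optimal design must exhaust these restrictions. If so, it is described by an eikonal equation wherever it differs from the bounds.

Explicit optimal coefficients were found in particular nondegenerate problems in [1], [2]. For a strongly degenerate equation on an interval, an explicit formula and uniqueness were obtained in [3], for mixed boundary conditions and monotone data.

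The closest work to ours is that of Marinoschi, Mininni and Romanelli [4], on the multi-dimensional problem. They prove existence and a variational inequality, and then introduce a nondegenerate approximation. Their representation theorem ([4], Propositions 5.1–5.3) gives the eikonal equation for the approximating control on the sets where the switching function has a strict sign and the corresponding obstacle is not reached. These sets are assumed open, connected and smooth. The representation passes to the limit on their intersection over the approximation parameter, assumed nonempty ([4], Remark 5.2). The control is not determined on the zero set of the switching function, and the size of that set is not estimated.

Here we deal with this remaining set, for the exact problem. We do not know of an earlier bang-bang principle for this problem, even without degeneracy.

Several of our tools come from other settings. Singular arcs were excluded through oscillating perturbations in [5], for a control in a zero order term. Thin variations of a leading coefficient are classical when its slope is unconstrained (see [6], and [7] for parabolic equations). We also use Lipschitz extensions [8], the elliptic extension of a parabolic solution [9], the link between generic uniqueness and differentiability of the value [10], and an argument from coefficient identification [11].

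## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded, open and connected, with boundary $\Gamma$ of class $C^1$. Fix $x_0\in\Omega$ and $T,\rho>0$, and set $\Omega'=\Omega\setminus\{x_0\}$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$. The state system is
$$
y_t-\nabla\cdot(u\nabla y)=f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=0\ \text{ on }\Sigma, \tag{1}
$$
with *data* $D=(y_0,f)\in\mathcal H:=L^2(\Omega)\times L^2(Q)$. The obstacles $u_m,u_M\in W^{1,\infty}(\Omega)$ vanish at $x_0$ and satisfy, for some constant $\alpha$,
$$
0<u_m<u_M\le\alpha u_m\ \text{ in }\overline\Omega\setminus\{x_0\},\qquad |\nabla u_m|,\ |\nabla u_M|\le\rho .
$$
This covers the strongly degenerate case of [4]; no rate of degeneracy is needed. The set
$$
U=\{u\in W^{1,\infty}(\Omega);\ u_m\le u\le u_M,\ u=u_\Gamma\text{ on }\Gamma,\ |\nabla u|\le\rho\}
$$
is assumed nonempty. It is convex and compact in $C(\overline\Omega)$. Let
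$$
F(u)=\Big(\int_\Omega y^u(T)\,dx,\ \int_Qy^u\,dxdt\Big).
$$
Given $\lambda_1,\lambda_2\ge0$, not both zero, and $M_T,M_Q\in\mathbb R$, the problem of [4] is
$$
\text{Minimize }\ J(u)=\frac{\lambda_1}2(F_1(u)-M_T)^2+\frac{\lambda_2}2(F_2(u)-M_Q)^2,\quad u\in U. \tag{P}
$$
We denote the minimal value by $j(D)$. Local solutions are meant in the uniform topology. A control is called *bang-bang* if
$$
|\nabla u|=\rho\quad\text{a.e. in }\{u_m<u<u_M\}.
$$
A property is *generic* if it holds on a dense $G_\delta$ set.

Section 3 introduces a symmetric matrix $\mathcal M$ whose trace is the switching function of [4]. In Section 4 we prove, for all data, that a local solution can fail to be bang-bang only where the whole matrix vanishes. Section 5 contains the main result, the bang-bang principle for *normal* data (Theorem 5.1). These data are generic and can be recognized by an explicit sufficient condition (Theorem 5.2). Section 6 concerns generic uniqueness and generic smooth data, when $j(D)>0$. In Section 7 we strengthen the weak* convergence of [4], Theorem 5.1, for normal data with $j(D)>0$.

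## 3 The state and the dual system

Let
$$
V=\{y\in L^2(\Omega)\cap H^1_{loc}(\Omega');\ \sqrt{u_m}\,\nabla y\in (L^2(\Omega))^N,\ y=0\text{ on }\Gamma\}.
$$
The space $C_c^\infty(\Omega')$ is dense in $V$. Indeed, bounded functions are dense by truncation, and they can be cut off near $x_0$ because a point has zero $H^1$-capacity for $N\ge2$.

For $u\in U$, the form $\int_\Omega u\nabla y\cdot\nabla z\,dx$ on $V$ defines a nonnegative, injective, self-adjoint operator $A$ in $L^2(\Omega)$. We write $L=\nabla\cdot(u\nabla\,\cdot)$ for the differential expression in $\Omega'$. By the Lions theorem, (1) has a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;V)$.

For $c=(a,b)\in\mathbb R^2$, let $p=p_c$ solve
$$
p_t+Lp=-b\ \text{ in }Q,\qquad p(T)=a,\qquad p=0\ \text{ on }\Sigma .
$$
With $\xi\odot\zeta=\frac12(\xi\otimes\zeta+\zeta\otimes\xi)$, we put
$$
p_0=p(0),\quad h=Lp=-p_t-b,\quad \mathcal M_c=-\int_0^T\nabla y\odot\nabla p\,dt,\quad \Phi_c=\operatorname{tr}\mathcal M_c .
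$$
These objects are linear in $c$, and we often omit the subscript. Testing (1) by $p$ gives
$$
c\cdot F(u)=\langle(p_0,p),D\rangle_{\mathcal H}. \tag{2}
$$
If $u+v\in U$, then $z=y^{u+v}-y^u$ solves
$$
z_t-\nabla\cdot((u+v)\nabla z)=\nabla\cdot(v\nabla y),\qquad z(0)=0, \tag{3}
$$
where $y=y^u$. Testing by $z$ and by $p$, we obtain
$$
\sup_t\|z(t)\|^2_{L^2(\Omega)}+\int_Qu_m|\nabla z|^2\le C\int_Q\frac{v^2}{u_m}|\nabla y|^2, \tag{4}
$$
$$
c\cdot(F(u+v)-F(u))=\int_\Omega v\Phi_c-\int_Qv\nabla z\cdot\nabla p . \tag{5}
$$
Since $|v|\le\alpha u_m$, dominated convergence applies in (4), and likewise for the dual system. Together with the usual energy estimate, this shows that $F\in\mathbb R^2$ and $u_m\mathcal M_c\in L^1$ depend continuously on $(u,D,c)\in U\times\mathcal H\times\mathbb R^2$. In particular, (P) has a solution.

**Lemma 3.1.** *We have $p\in C^\infty([0,T];W^{2,q}_{loc}(\Omega'))$ for all $q<\infty$, and $\nabla p(T)=0$, $h(T)=0$ in $\Omega'$. Moreover, $\mathcal M\in W^{1,1}_{loc}(\Omega')$, the function $\Psi=\int_0^Tyh\,dt$ belongs to $W^{2,1}_{loc}(\Omega')$, and*
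$$
u\nabla\Phi-2\nabla\cdot(u\mathcal M)=\nabla\Psi-y_0\nabla p_0-\int_0^Tf\nabla p\,dt\quad\text{a.e. in }\Omega'. \tag{6}
$$
*If $y_0$ and $f$ are bounded, then $\mathcal M$ is continuous in $\Omega'$.*

**Proof.** Set $w(s)=e^{-sA}1$ for $s\ge0$ and $w(s)=1$ for $s<0$. This is a local weak solution of $w_s=Lw$ in $\mathbb R\times\Omega'$. The coefficient does not depend on $s$, so local energy estimates show that all time derivatives of $w$ are local weak solutions too. Since $u$ is Lipschitz and positive in $\Omega'$, repeated use of the interior elliptic estimates [12] in $L\partial_s^kw=\partial_s^{k+1}w$ gives $w\in C^\infty(\mathbb R;W^{2,q}_{loc}(\Omega'))$. The assertions on $p$ follow from
$$
p(t)=aw(T-t)+b\int_0^{T-t}w\,ds,\qquad h(t)=aw_s(T-t)+b(w(T-t)-1). \tag{7}
$$

Let $Y(t)=\int_0^ty\,ds$. Then $LY=y-y_0-\int_0^tf\,ds$, whence $Y\in C([0,T];H^2_{loc}(\Omega'))$. Integration by parts in time yields
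$$
\mathcal M=-\int_0^T\nabla Y\odot\nabla h\,dt,\qquad \Psi=-\int_0^TYh_t\,dt, \tag{8}
$$
which proves the Sobolev regularity. For bounded data, $y$ is bounded by the maximum principle. Then $Y\in L^\infty(0,T;W^{2,q}_{loc}(\Omega'))$ for all $q<\infty$, and $\mathcal M$ is continuous.

Finally, by the product rule and (8), the left-hand side of (6) equals $\int_0^T(LY\,\nabla h+Lh\,\nabla Y)\,dt$. Using $\nabla h=-\nabla p_t$ and $Lh=-h_t$, we find
$$
\int_0^TLY\,\nabla h\,dt=\int_0^Ty\nabla h\,dt-y_0\nabla p_0-\int_0^Tf\nabla p\,dt,\qquad \int_0^TLh\,\nabla Y\,dt=\int_0^Th\nabla y\,dt .
$$
Their sum is the right-hand side of (6). □

We next use the theorem of Garofalo and Lin [13]. Consider a divergence form equation in a connected open set, with symmetric, locally Lipschitz, locally uniformly elliptic coefficients. A nonzero solution $W$ satisfies $0<\int_{B_{2r}}W^2\le C\int_{B_r}W^2$ for small $r$, around any fixed point, with $C$ independent of $r$.

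**Lemma 3.2.** *If $c\neq0$ and $0\le t<T$, then $h(t)\ne0$ and $\nabla p(t)\neq0$ a.e. in $\Omega$.*

**Proof.** Let $g=(b-aA)e^{-(T-t)A}1\in V$, so that $h(t)=g-b$ by (7). By the spectral theorem, $W(\sigma)=\cosh(\sigma\sqrt A)g-b$ is defined for all real $\sigma$. It is even in $\sigma$ and solves $W_{\sigma\sigma}+LW=0$ in the connected set $\mathbb R\times\Omega'$.

It is not identically zero. Otherwise $g\equiv b$, so $b=0$ by the boundary condition, and then $a=0$ because $Ae^{-(T-t)A}$ is injective.

Suppose that $\{h(t)=0\}$ has a density point $x\in\Omega'$. Normalize the functions $W(r\sigma,x+r\xi)$ in $L^2(B_1)$. By the doubling inequality and elliptic estimates, a subsequence converges in $C^1(\overline B_1)$, as $r\to0$, to a nonzero solution of $W_{\sigma\sigma}+u(x)\Delta_\xi W=0$. The limit is analytic, even in $\sigma$ and zero for $\sigma=0$. Its Cauchy data therefore vanish, a contradiction.

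The second assertion follows because $h(t)=\nabla\cdot(u\nabla p(t))$ vanishes a.e. on $\{\nabla p(t)=0\}$. □

## 4 Optimality conditions for the degenerate problem

For a local solution $u$, the dual objects always correspond to
$$
c=-\big(\lambda_1(F_1(u)-M_T),\ \lambda_2(F_2(u)-M_Q)\big).
$$
Thus $c\ne0$ exactly when $J(u)>0$. For $u+v\in U$ close to $u$, expanding $J$ gives
$$
c\cdot(F(u+v)-F(u))\le C|F(u+v)-F(u)|^2 . \tag{9}
$$
Taking $v=s(\tilde u-u)$ and $s\to0$, we recover from (4) and (5) the inequality of [4], Proposition 4.1:
$$
\int_\Omega(\tilde u-u)\Phi\,dx\le0\quad\text{for all }\tilde u\in U. \tag{10}
$$

Let $d$ be the geodesic distance in $\overline\Omega$. For $u\in U$ and a closed set $K$ with $\Gamma\subset K\subset\overline\Omega$, define
$$
\begin{aligned}
R_K^+u(x)&=\min\Big\{u_M(x),\ \min_{z\in K}[u(z)+\rho d(x,z)]\Big\},\\
R_K^-u(x)&=\max\Big\{u_m(x),\ \max_{z\in K}[u(z)-\rho d(x,z)]\Big\}.
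\end{aligned}
$$
These functions belong to $U$, equal $u$ on $K$, and satisfy $R_K^-u\le u\le R_K^+u$. At a point outside $K$, the inner minimum decreases at rate $\rho$ along a shortest path to a minimizing $z$. Hence $R_K^+u$ is bang-bang whenever $|K|=0$.

The representation of [4] now holds for the exact problem, on arbitrary open sets.

**Proposition 4.1.** *Let $u$ be a local solution, let $O\subset\Omega$ be open and let $K=\overline\Omega\setminus O$. If $\pm\Phi>0$ a.e. in $O$, then $u=R_K^\pm u$.*

**Proof.** For $\tilde u=R^\pm_Ku$ the integrand in (10) is nonnegative, so it vanishes. □

To study the set $\{\Phi=0\}$ we need finer variations. The set $\{|\nabla u|<\rho\}$ is only measurable, so adding a small smooth function to $u$ may violate the slope constraint.

Suppose that $u\in U$ is differentiable at $x\in\Omega'$ and $|\nabla u(x)|<\rho$. Let $\mathcal K(x)$ consist of the functions $\varphi\in C_c^\infty(B_1)$ with $|\nabla\varphi|\le\rho-|\nabla u(x)|$, subject to $\varphi\le0$ if $u(x)=u_M(x)$, and to $\varphi\ge0$ if $u(x)=u_m(x)$.

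**Lemma 4.1.** *For small $r>0$ and all $\varphi\in\mathcal K(x)$ there is $v_{r,\varphi}$, vanishing outside $B_r(x)$, such that $u+v_{r,\varphi}\in U$ and*
$$
\sup_{\varphi\in\mathcal K(x)}\ \sup_{|\xi|\le1}\big|r^{-1}v_{r,\varphi}(x+r\xi)-\varphi(\xi)\big|\to0\quad\text{as }r\to0 .
$$
*The map $\varphi\mapsto v_{r,\varphi}$ is continuous for the uniform norms.*

**Proof.** The function
$$
\ell_\varphi(z)=u(x)+\nabla u(x)\cdot(z-x)+r\varphi((z-x)/r)
$$
is $\rho$-Lipschitz. We have $|u-\ell_0|\le r\varepsilon_r$ on $\overline B_r(x)$, with $\varepsilon_r\to0$. For $K=\overline\Omega\setminus B_r(x)$ set
$$
u+v_{r,\varphi}=\max\{R_K^-u,\ \min\{\ell_\varphi,R_K^+u\}\}\in U .
$$
For $z\in B_r(x)$, the minimum over $K$ in $R_K^+u(z)$ is attained at some $z'\in\partial B_r(x)$, and
$$
u(z')+\rho|z-z'|\ge\ell_\varphi(z')-r\varepsilon_r+\rho|z-z'|\ge\ell_\varphi(z)-r\varepsilon_r .
$$
Also $u_M\ge\ell_\varphi-r\varepsilon_r$ in $B_r(x)$. This holds for small $r$ if $u(x)<u_M(x)$, and otherwise it follows from $u_M\ge u$ and $\varphi\le0$.

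Thus $R_K^+u\ge\ell_\varphi-r\varepsilon_r$ in $B_r(x)$, and symmetrically $R^-_Ku\le\ell_\varphi+r\varepsilon_r$. Hence $|u+v_{r,\varphi}-\ell_\varphi|\le r\varepsilon_r$ there, and the supremum in the statement is at most $2\varepsilon_r$. Continuity in $\varphi$ is clear. □

Given $u$ and $D$, we call $x\in\Omega'$ *regular* if $u$ is differentiable at $x$ and the following hold for all $c$:

- $x$ is an $L^2$-Lebesgue point of $\nabla y$ and $\nabla p_c$, regarded as functions with values in $(L^2(0,T))^N$;
- $\int_{B_r(x)}|\Phi_c(z)-\Phi_c(x)-\nabla\Phi_c(x)\cdot(z-x)|\,dz=o(r^{N+1})$.

Almost every point is regular, by linearity in $c$, Lemma 3.1 and the a.e. $L^1$-differentiability of $W^{1,1}$ functions ([14], Section 6.1).

For a symmetric matrix $B$, with the unitary Fourier transform, put
$$
\mathfrak q(B,\varphi)=\int_{\mathbb R^N}\frac{B\omega\cdot\omega}{|\omega|^2}\,|\widehat\varphi(\omega)|^2d\omega .
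$$

**Lemma 4.2.** *Let $x_1,\dots,x_l$ be distinct regular points. Along a sequence $r\to0$, let $u+v_r\in U$, with $v_r=0$ outside $\bigcup_iB_r(x_i)$ and $r^{-1}v_r(x_i+r\,\cdot)\to\varphi_i\in C_c^\infty(B_1)$ uniformly in $B_1$. Then, for each $c$,*
$$
r^{-N-1}\,c\cdot(F(u+v_r)-F(u))\to\sum_i\Phi_c(x_i)\int\varphi_i . \tag{11}
$$
*If $\Phi_c$ and $\nabla\Phi_c$ vanish at all the points $x_i$, then*
$$
r^{-N-2}\,c\cdot(F(u+v_r)-F(u))\to-\sum_i\frac{\mathfrak q(\mathcal M_c(x_i),\varphi_i)}{u(x_i)} . \tag{12}
$$

**Proof.** Let $z_r$ solve (3) with $v=v_r$. The right-hand side of (4) is $O(r^{N+2})$. Fix $i$ and set $G_r(t,\xi)=r^{-1}\nabla z_r(t,x_i+r\xi)$. For a small fixed $\delta$, these fields are bounded in $L^2((0,T)\times B_{\delta/r})$. A subsequence converges locally weakly to a field $G\in (L^2((0,T)\times\mathbb R^N))^N$, which is curl-free in $\xi$.

Test (3) by $\psi(t,(\cdot-x_i)/r)$, with $\psi\in C_c^\infty((0,T)\times\mathbb R^N)$, and divide by $r^N$. By (4), the term with the time derivative is $O(r^{-N}r^{(N+2)/2}r^{N/2})=O(r)$. In the limit,
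$$
\nabla_\xi\cdot\big(u(x_i)G+\varphi_i\nabla y(t,x_i)\big)=0 .
$$
Therefore $G=-u(x_i)^{-1}\Pi(\varphi_i\nabla y(t,x_i))$, where $\Pi$ is the Fourier multiplier with symbol $\omega\otimes\omega/|\omega|^2$. In particular, the whole sequence converges.

Since $\nabla p(t,x_i+r\xi)\to\nabla p(t,x_i)$ strongly in $L^2((0,T)\times B_1)$, Plancherel's formula gives
$$
r^{-N-2}\int_0^T\!\!\int_{B_r(x_i)}v_r\nabla z_r\cdot\nabla p\ \to\ \int_0^T\!\!\int\varphi_i\,G\cdot\nabla p(t,x_i)=\frac{\mathfrak q(\mathcal M_c(x_i),\varphi_i)}{u(x_i)} .
$$
The other term in (5) equals $r^{N+1}(\sum_i\Phi_c(x_i)\int\varphi_i+o(1))$. Under the additional hypothesis it is $o(r^{N+2})$, because the points are regular. □

Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\|\chi\|_{L^2}=1$. For a unit vector $e$ and $0<\kappa<1$ let
$$
\chi_{e,\kappa}(\xi)=\kappa^{-1/2}\chi\big(\xi+(\kappa^{-1}-1)(\xi\cdot e)e\big).
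$$
This function is supported in $B_1$, has unit $L^2$ norm and has integral $\kappa^{1/2}\int\chi$. As $\kappa\to0$, the $L^2$ mass of its Fourier transform outside any double cone around $\mathbb Re$ tends to zero. Consequently, for an orthonormal basis $(e_l)$,
$$
\mathfrak q\Big(B,\sum_l\beta_l\chi_{e_l,\kappa}\Big)\to\sum_l\beta_l^2\,Be_l\cdot e_l\quad\text{as }\kappa\to0, \tag{13}
$$
uniformly for bounded coefficients $\beta_l$.

**Theorem 4.1.** *Let $D\in\mathcal H$ and let $u$ be a local solution to (P). For a.e. $x\in\Omega$, at least one of the following holds:*

(i) $|\nabla u(x)|=\rho$;

(ii) $u(x)=u_M(x)$ *and* $\Phi(x)>0$;

(iii) $u(x)=u_m(x)$ *and* $\Phi(x)<0$;

(iv) $\mathcal M(x)=0$.

**Proof.** Let $x$ be regular, with $|\nabla u(x)|<\rho$. Discarding a null set, we may assume that $\nabla\Phi(x)=0$ if $\Phi(x)=0$.

Use the variations of Lemma 4.1 in (9). By (11), the right-hand side of (9) is $O(r^{2N+2})$, so $\Phi(x)\int\varphi\le0$ for all $\varphi\in\mathcal K(x)$. If $\Phi(x)\ne0$, this gives (ii) or (iii).

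If $\Phi(x)=0$, then (12) gives $\mathfrak q(\mathcal M(x),\varphi)\ge0$ on $\mathcal K(x)$. This set contains a nonzero multiple of each $\chi_{e,\kappa}$. By (13), $\mathcal M(x)$ is positive semidefinite. Its trace is zero, and (iv) follows. □

**Remark 4.1.** Some condition on the data is needed to exclude (iv). For instance, every control is optimal when $D=0$.

## 5 The bang-bang principle

**Definition 5.1.** The data $D$ are *normal* if $\mathcal M_c\ne0$ a.e. in $\Omega$, for every $u\in U$ and every $c\neq0$.

Normality does not depend on the weights or on the targets.

**Theorem 5.1.** *Let $D$ be normal.*

(a) *Every local solution to (P) with $J(u)>0$ satisfies (i), (ii) or (iii) a.e. In particular, it is bang-bang.*

(b) *Every $u\in U$ is the uniform limit of bang-bang controls $u_k\in U$ with $F(u_k)=F(u)$. In particular, (P) has a bang-bang solution for all weights and targets.*

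**Proof.** Part (a) follows from Theorem 4.1. For (b), we may assume that
$$
S=\{u_m<u<u_M,\ |\nabla u|<\rho\}
$$
has positive measure. Let $C_0=\{c;\ \Phi_c=0\text{ a.e. in }S\}$ and $n=2-\dim C_0$. After removing a null set, all points of $S$ are regular, and $\Phi_c$, $\nabla\Phi_c$ vanish on $S$ for $c\in C_0$.

*Choice of two points.* We successively choose distinct $x_1,x_2\in S$ and independent linear forms $\mu_1,\mu_2$ on $\mathbb R^2$, of the form
$$
\mu_i(c)=\Phi_c(x_i)\ \text{ if }i\le n,\qquad \mu_i(c)=\mathcal M_c(x_i)e_i\cdot e_i,\ |e_i|=1,\ \text{ if }i>n .
$$
For $i\le n$, the common kernel of the forms already chosen contains some $c\notin C_0$. We take a new point $x_i$ with $\Phi_c(x_i)\ne0$. For $i>n$, this kernel contains some $c\neq0$, and normality provides a new point $x_i$ and a vector $e_i$ with $\mu_i(c)\neq0$.

Let $c_1,c_2$ be the basis dual to $\mu_1,\mu_2$. By a dimension count, the common kernel of $\mu_1,\dots,\mu_n$ is $C_0$. Thus $c_i\in C_0$ for $i>n$.

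*A family of variations.* For $\sigma\in[-1,1]^2$ define
$$
\varphi_i^\sigma=\gamma\kappa^{1/4}\sigma_i\chi\ \text{ if }i\le n,\qquad
\varphi_i^\sigma=\gamma\Big(\sigma_i^-\chi_{e_i,\kappa}+\sigma_i^+\sum_e\chi_{e,\kappa}\Big)\ \text{ if }i>n,
$$
where $\sigma_i^\pm=\max\{\pm\sigma_i,0\}$ and $e$ runs over an orthonormal basis of $e_i^\perp$. If $\operatorname{tr}B=0$ and $i>n$, then (13) gives
$$
-\gamma^{-2}\mathfrak q(B,\varphi_i^\sigma)\to\sigma_i|\sigma_i|\,Be_i\cdot e_i\quad\text{as }\kappa\to0 .
$$
For $c=c_i$, the limit in (11) when $i\le n$, and the limit in (12) when $i>n$, are therefore respectively
$$
\gamma\Big(\kappa^{1/4}\sigma_i\int\chi+O(\kappa^{1/2})\Big),\qquad \gamma^2\Big(\frac{\sigma_i|\sigma_i|}{u(x_i)}+o(1)\Big),
$$
as $\kappa\to0$, uniformly in $\sigma$ and $\gamma$. Fix $\kappa$ so that these quantities have the sign of $\sigma_i$ when $|\sigma_i|=1$. Then fix $\gamma>0$ so that $\varphi_i^\sigma\in\mathcal K(x_i)$ for all $\sigma$.

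Add to $u$ the two variations given by Lemma 4.1. This yields a continuous family $u_\sigma\in U$ with $\|u_\sigma-u\|_\infty\le Cr$. The limits (11) and (12) are uniform in $\sigma$, since Lemma 4.2 applies along every convergent sequence of parameters. For small $r$ we conclude that
$$
\pm\,c_i\cdot(F(u_\sigma)-F(u))>0\quad\text{when }\sigma_i=\pm1,\quad i=1,2. \tag{14}
$$

*Passage to bang-bang controls.* Let $K$ be the union of $\Gamma$ and a finite $\delta$-net of $(\overline\Omega,d)$. The controls $R_K^+u_\sigma$ are bang-bang, depend continuously on $\sigma$, and lie within $2\rho\delta$ of $u_\sigma$. As $F$ is uniformly continuous on $U$, they also satisfy (14) for small $\delta$. The Poincaré–Miranda theorem provides $\sigma$ with $F(R_K^+u_\sigma)=F(u)$. Since $r$ and $\delta$ can be arbitrarily small, (b) is proved. □

**Normal data.** For a measurable set $E$, let $\mathcal D(E)$ be the class of measurable functions on $E$ that are approximately differentiable a.e. in $E$. We use the following standard facts ([14], Section 6.1; [15], Section 3.1).

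- The class $\mathcal D(E)$ is stable under sums, products and quotients by a.e. nonzero functions, with the usual rules of differentiation.
- It contains the restrictions of $W^{1,1}_{loc}$ functions, whose approximate and weak gradients agree a.e.
- Each of its elements agrees with a $C^1$ function outside a subset of $E$ of arbitrarily small measure.

We call $y_0$ *rough* if there is no set $E\subset\Omega$ of positive measure such that $y_0$ and the components of its approximate gradient all belong to $\mathcal D(E)$. Rough functions may be of class $C^{1,\gamma}$ for every $\gamma<1$, as the next proof shows.

**Theorem 5.2.** *Let $f\in L^2(Q)\cap L^2(0,T;H^2_{loc}(\Omega'))$. If $y_0\in L^2(\Omega)$ is rough, then $(y_0,f)$ is normal. For each such $f$, the set of $y_0$ for which $(y_0,f)$ is normal is a dense $G_\delta$ in $H^s(\Omega)$ for $0\le s<2$, in $H_0^1(\Omega)$, and in $C^1(\overline\Omega)$.*

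*Moreover, the normal data form a dense $G_\delta$ in $\mathcal H$ and in $C^1(\overline\Omega)\times C^1(\overline Q)$.*

**Proof.** Let $u\in U$ and $c\ne0$, and suppose that $Z=\{\mathcal M_c=0\}$ has positive measure. The first derivatives of $\mathcal M_c$ vanish a.e. in $Z$, so (6) gives
$$
y_0\nabla p_0+\int_0^Tf\nabla p\,dt=\nabla\Psi\quad\text{a.e. in }Z. \tag{15}
$$
The fields $\nabla p_0$, $\int_0^Tf\nabla p\,dt$ and $\nabla\Psi$ belong to $W^{1,1}_{loc}(\Omega')$, and $\nabla p_0\ne0$ a.e. by Lemma 3.2. Hence $y_0\in\mathcal D(Z)$.

Take the approximate curl of (15), and the approximate divergence of (15) multiplied by $u$. Almost everywhere in $Z$ we get
$$
\partial_iy_0\,\partial_kp_0-\partial_ky_0\,\partial_ip_0=-\int_0^T(\partial_if\,\partial_kp-\partial_kf\,\partial_ip)\,dt, \tag{16}
$$
$$
u\nabla y_0\cdot\nabla p_0=L\Psi-y_0h(0)-\int_0^T(u\nabla f\cdot\nabla p+fh)\,dt. \tag{17}
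$$
By (8) and the equation for $Y$,
$$
L\Psi+y_0h(0)=-\int_0^T\big(yh_t+fh+2u\nabla Y\cdot\nabla h_t-Yh_{tt}\big)dt\in W^{1,1}_{loc}(\Omega').
$$
Thus the right-hand sides of (16) and (17) belong to $\mathcal D(Z)$. The identity
$$
|\nabla p_0|^2\partial_iy_0=(\nabla y_0\cdot\nabla p_0)\partial_ip_0+\sum_k(\partial_iy_0\,\partial_kp_0-\partial_ky_0\,\partial_ip_0)\partial_kp_0
$$
shows that $\partial_iy_0\in\mathcal D(Z)$. So $y_0$ is not rough, which proves the first assertion.

Let $\mathcal B_k$ be the set of data for which $|\{\mathcal M_c=0\}|\ge1/k$ for some $u\in U$ and some $|c|=1$. The pairs $(u,c)$ range over a compact set, and $\mathcal M_c$ is continuous in $(u,D,c)$ for convergence in measure. The measure of the zero set is upper semicontinuous under this convergence. Therefore $\mathcal B_k$ is closed in $\mathcal H$, and all the sets in the statement are $G_\delta$.

For density, consider the Takagi function $\tau(s)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^ks,\mathbb Z)$. It is Hölder continuous with every exponent less than one, and it agrees with no $C^1$ function on a set of positive measure ([16], Section 8). By Fubini's theorem, $x\mapsto\tau(x^1)$, where $x^1$ is the first coordinate, belongs to no $\mathcal D(E)$ with $|E|>0$.

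Let $\phi\in C^\infty(\mathbb R^N)$ be positive in $\Omega$ and zero elsewhere. For smooth $g$ and $\delta\ne0$, set
$$
y_0(x)=g(x)+\delta\phi(x)\int_0^{x^1}\tau(s)\,ds .
$$
This function is rough, because $\partial_1y_0-\delta\phi\,\tau(x^1)$ is of class $C^1$. As $\delta\to0$, the difference $y_0-g$ tends to zero in each of the listed spaces. The density of smooth data completes the proof. □

## 6 Uniqueness and smooth data

In this section the weights and targets are fixed. For $1\le k\le\infty$ let $X_k=C^k(\overline\Omega)\times C^k(\overline Q)$. The condition $j(D)>0$ defines an open set of data. It says that the targets with positive weight cannot all be attained by one control.

**Theorem 6.1.** *Let $X=\mathcal H$ or $X=X_k$. For generic $D\in X$, if $j(D)>0$ then (P) has exactly one solution.*

**Proof.** The linear maps $D\mapsto F(u)$ are bounded uniformly in $u$. Hence $j-C\|\cdot\|_{\mathcal H}^2$ is concave and locally Lipschitz, for large $C$. If $p$ is the dual state of a solution for $D$, then (2) gives
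$$
j(D+E)\le j(D)-\langle(p_0,p),E\rangle_{\mathcal H}+C\|E\|_{\mathcal H}^2 . \tag{18}
$$
Let $(E_l)$ be dense in $X$. The set where the two one-sided derivatives of $j$ along $E_l$ differ by at least $1/m$ is closed. It meets each line parallel to $E_l$ in a countable set, so it has empty interior. Thus $j$ is differentiable along all the $E_l$ on a dense $G_\delta$ set $\mathcal G\subset X$.

Let $D\in\mathcal G$ with $j(D)>0$, and let $u_1,u_2$ be solutions. By (18), they have the same dual state $p$. By Lemma 3.1, they have the same $b=-p_t(T)$, and hence the same $h$. So $v=u_1-u_2$ satisfies $\nabla v\cdot\nabla p_0+v\Delta p_0=0$ a.e.

Multiplying by $\operatorname{sign}v$, we obtain $\nabla\cdot(|v|\nabla p_0)=0$ in $\Omega'$. Since $|v|\le\alpha u_m$ and $C_c^\infty(\Omega')$ is dense in $V$, we can test this equation by $p_0\in V$. Then $\int_\Omega|v||\nabla p_0|^2dx=0$, and $v=0$ by Lemma 3.2. □

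Data of class $C^2$ are never rough. For them we combine (6) with volume preserving deformations of the data.

**Theorem 6.2.** *Let $1\le k\le\infty$. For generic $D\in X_k$, if $j(D)>0$ then the solution to (P) is unique and the set $\{x\in\Omega';\ \mathcal M(x)\neq0\}$ is open and dense in $\Omega$. Almost everywhere in this set, (i), (ii) or (iii) holds.*

**Proof.** The set is open by Lemma 3.1. In view of Theorems 4.1 and 6.1, only its density has to be proved. For a ball $B$ with $\overline B\subset\Omega'$, let $\mathcal N_B$ be the set of data with $j>0$ for which some solution has $\mathcal M=0$ in $B$. Since countably many balls suffice, we need only show that $\mathcal N_B$ is nowhere dense in $X_k$.

By compactness and continuity, $\mathcal N_B$ is relatively closed in $\{j>0\}$. Suppose, then, that it contains a nonempty open set $\mathcal O$. Choose $D\in\mathcal O\cap\mathcal G$, with solution $u$ and dual state $p$.

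*Step 1. Invariance of the value.* Let $\eta\in (C_c^\infty(B))^N$ be divergence-free, with flow $\Xi_s$. For $D'$ near $D$ and small $|s|$, the data $D'\circ\Xi_s$, composed in the space variable, belong to $\mathcal O$. The function $s\mapsto j(D'\circ\Xi_s)$ is Lipschitz.

At a point of differentiability, write $D'\circ\Xi_s=(\tilde y_0,\tilde f)$ and choose a solution with $\widetilde{\mathcal M}=0$ in $B$. By (18) and (6), the derivative equals
$$
-\int_\Omega\tilde p_0\,\eta\cdot\nabla\tilde y_0-\int_Q\tilde p\,\eta\cdot\nabla\tilde f=\int_B\eta\cdot\nabla\widetilde\Psi=0 .
$$
Hence $j(D'\circ\Xi_s)=j(D')$.

Let $u_s$ be a solution for $D\circ\Xi_s$, with dual state $p^s$. Apply (18) at $D\circ\Xi_s$ with increments $\delta E_l\circ\Xi_s$, for small $\delta$ of either sign. The invariance of $j$, the preservation of volume and $D\in\mathcal G$ give $p^s\circ\Xi_{-s}=p$. As in the previous proof, it follows that $h^s\circ\Xi_{-s}=h$. Changing variables in $\nabla\cdot(u_s\nabla p^s)=h^s$, we arrive at
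$$
\nabla\cdot(\theta_sG_s\nabla p(t))=h(t)\quad\text{in }B,\quad 0\le t\le T. \tag{19}
$$
Here $\theta_s=u_s\circ\Xi_{-s}$ is positive and Lipschitz on $\overline B$, and $G_s=(\nabla\Xi_s\nabla\Xi_s^{\top})\circ\Xi_{-s}$, where $\nabla\Xi_s$ is the Jacobian matrix.

*Step 2. A weight in time.* We claim that there are a ball $B'\Subset B$ and $g\in C(B';L^2(0,T))$ such that
$$
\int_0^Tg\nabla p\,dt=0,\qquad\int_0^Tgh\,dt=1\quad\text{in }B'. \tag{20}
$$
The functions $\partial_ip(\cdot,x)$ and $h(\cdot,x)$ depend continuously on $x$ in $L^2(0,T)$. On some smaller ball, the span of the $\partial_ip(\cdot,x)$ has maximal dimension, with a fixed subfamily as a basis. The component $h^\perp(x)$ of $h(\cdot,x)$ orthogonal to this span is continuous there.

If $h^\perp$ vanished throughout that ball, then $h=\beta(x)\cdot\nabla p$ with $\beta$ continuous. The $C^1$ function $\bar p=p-a-b(T-t)$ would solve
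$$
\bar p_t+\beta\cdot\nabla\bar p=0,\qquad \bar p(T)=0 .
$$
It would be constant along the integral curves of $\beta$, which exist by Peano's theorem. Thus $\bar p$, and with it $h$, would vanish on a still smaller ball for $t$ near $T$, contrary to Lemma 3.2. We can therefore take $g=h^\perp/\|h^\perp\|^2$ on a ball where $h^\perp\ne0$.

*Step 3. Elimination of $\theta_s$.* Put $H=\int_0^Tg\,\nabla^2p\,dt$. Expand (19), multiply by $g$ and integrate in time. By (20),
$$
\theta_s\,G_s:H=1,\qquad u\operatorname{tr}H=1\quad\text{a.e. in }B'. \tag{21}
$$
Every smooth divergence-free field on $\mathbb R^N$ agrees on $B'$ with an admissible $\eta$: write it as the divergence of an antisymmetric matrix, and cut off that matrix.

In particular, take $\eta=\Lambda x$ on $B'$, with $\Lambda$ running over a basis of the symmetric trace-free matrices. For small $s\ne0$, we have $G_s=e^{2s\Lambda}$ on a fixed ball $B''\Subset B'$. These matrices, together with $I$, span all symmetric matrices. By (21), $H$ is therefore Lipschitz in $B''$.

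For any admissible $\eta$, it follows that $\theta_sG_s=G_s/(G_s:H)$ is differentiable at $s=0$, with values in $W^{1,\infty}(B'')$. Differentiating (19) in $s$, for $t=0$, we find
$$
\nabla\cdot\big[(u\,\mathsf e-u^2(\mathsf e:H)I)\nabla p_0\big]=0\ \text{ in }B'',\qquad \mathsf e=\nabla\eta+\nabla\eta^{\top}. \tag{22}
$$

*Step 4. Contradiction.* Equation (22) is linear in $\eta$, so we may take $\eta=\zeta e^{i\lambda\xi\cdot x}$ on $B'$, with $\zeta\cdot\xi=0$ and $\lambda\ne0$. This gives $i\lambda\,\xi\cdot W+\nabla\cdot W=0$, where
$$
W=\big(u\,\zeta\odot\xi-u^2(H\zeta\cdot\xi)I\big)\nabla p_0 .
$$
Comparing two values of $\lambda$, we get $\xi\cdot W=0$, that is,
$$
|\xi|^2\,\zeta\cdot\nabla p_0=2u\,(H\zeta\cdot\xi)(\xi\cdot\nabla p_0).
$$
By continuity, this holds everywhere in $B''$. By Lemma 3.2, there is $x\in B''$ with $\nabla p_0(x)\ne0$. Take $\zeta=\nabla p_0(x)$ and a nonzero $\xi\perp\zeta$, which is possible since $N\ge2$. At $x$, the left-hand side is positive and the right-hand side is zero, a contradiction. □

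**Remark 6.1.** For $k=1$, Theorem 5.2 shows that the set $\{\mathcal M=0\}$ in Theorem 6.2 is also null for generic data. For $k\ge2$ we have proved only that it is nowhere dense. Whether it is generically null remains open.

## 7 Approximating problem

Following [4], let $(P_\varepsilon)$ be the minimization of $J$ over
$$
U_\varepsilon=\{u\in W^{1,\infty}(\Omega);\ u_m+\varepsilon\le u\le u_M+2\varepsilon,\ u=u_\Gamma+\varepsilon\text{ on }\Gamma,\ |\nabla u|\le\rho\}.
$$
Here we have specified the boundary value as $u_\Gamma+\varepsilon$.

**Theorem 7.1.** *Let $D$ be normal, with $j(D)>0$, and let $u_\varepsilon$ solve $(P_\varepsilon)$. Every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges to a solution to (P), strongly in $W^{1,q}(\Omega)$ for all $q<\infty$. For generic $D\in\mathcal H$ with $j(D)>0$, the whole family converges.*

**Proof.** We begin as in [4], Theorems 3.2 and 5.1. Suppose that some controls $u_\varepsilon\in U_\varepsilon$ converge uniformly to $u$. Then $u\in U$. The energy estimate and the density of $C_c^\infty(\Omega')$ in $V$ show that $y_\varepsilon$, $y_\varepsilon(T)$ and $\sqrt{u_\varepsilon}\nabla y_\varepsilon$ converge weakly in $L^2$ to $y$, $y(T)$ and $\sqrt u\nabla y$. The last convergence is strong, by comparison of the identity
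$$
\frac12\|y_\varepsilon(T)\|^2_{L^2}+\int_Qu_\varepsilon|\nabla y_\varepsilon|^2=\frac12\|y_0\|_{L^2}^2+\int_Qfy_\varepsilon
$$
with the one for $y$. The same argument applies to the dual states. Hence $J(u_\varepsilon)\to J(u)$ and $\Phi_\varepsilon\to\Phi$ in $L^1_{loc}(\Omega')$.

Now let the $u_\varepsilon$ be optimal. A subsequence converges uniformly to some $u$, which solves (P) because $U+\varepsilon\subset U_\varepsilon$. We may assume that $|\nabla u_\varepsilon-\nabla u|^2\to\nu$ weak* in $L^\infty(\Omega)$. Expanding the square gives $0\le\nu\le\rho^2-|\nabla u|^2$, so $\nu=0$ where (i) holds. By Theorem 5.1(a), only (ii) and (iii) remain. They are symmetric, and we treat (ii).

Let $x$ be a regular point satisfying (ii), with $|\nabla u(x)|<\rho$. Discarding a null set, we assume that $x$ is a Lebesgue point of $\nu$, $\nabla u$ and $\nabla u_M$, and that $u_M$ is differentiable at $x$. Then $\nabla u_M(x)=\nabla u(x)$.

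Let $K=\overline\Omega\setminus B_r(x)$ and $\tilde u_\varepsilon=R^+_Ku_\varepsilon$, formed with the obstacle $u_M+2\varepsilon$. For $z\in B_{r/2}(x)$ and $z'\in\partial B_r(x)$,
$$
u(z')+\rho|z-z'|\ge u_M(z)+(\rho-|\nabla u(x)|)\frac r2-o(r).
$$
Thus, for small $r$ and then small $\varepsilon$, we have $\tilde u_\varepsilon=u_M+2\varepsilon$ in $B_{r/2}(x)$.

Insert $\min\{u_\varepsilon+s,\tilde u_\varepsilon\}\in U_\varepsilon$ in the inequality (10) for $(P_\varepsilon)$, divide by $s$, and let $s\downarrow0$. With $O_\varepsilon=\{u_\varepsilon<\tilde u_\varepsilon\}\subset B_r(x)$, we obtain $\int_{O_\varepsilon}\Phi_\varepsilon\le0$. Therefore
$$
\Phi(x)\,|O_\varepsilon|\le\int_{B_r(x)}|\Phi_\varepsilon-\Phi(x)| .
$$
Since $\nabla u_\varepsilon=\nabla u_M$ a.e. in $B_{r/2}(x)\setminus O_\varepsilon$, letting $\varepsilon\to0$ gives
$$
\int_{B_{r/2}(x)}\nu\le\frac{4\rho^2}{\Phi(x)}\int_{B_r(x)}|\Phi-\Phi(x)|+\int_{B_{r/2}(x)}|\nabla u_M-\nabla u|^2=o(r^N).
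$$
Hence $\nu(x)=0$. So $\nu=0$ a.e., and the gradients converge in $L^2$. Being uniformly bounded, they converge in every $L^q$, $q<\infty$. The last assertion follows from Theorems 5.2 and 6.1. □
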